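# A Short Proof of Strong Convergence for Two Hybrid Extragradient Methods for Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strodiot, Nguyen and Vuong proved that two shrinking projection methods with linesearch converge strongly to a common solution of an equilibrium problem and a fixed point problem in a Hilbert space, when such a solution exists. Their equilibrium function is pseudomonotone, jointly weakly continuous, and convex in its second variable. Their mapping $S$ is a quasi-strict pseudo-contraction with $I-S$ demiclosed at zero. We give one short, self-contained proof for both methods, under the same assumptions and for the whole original range of parameters. The proof uses no bound on subgradients, no continuity property of the subdifferential and no subdifferential calculus. For pseudomonotone variational inequalities it needs only norm continuity of the operator.

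*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K15, 90C33.

*Key words.* Equilibrium problem, fixed point problem, shrinking projection method, extragradient method, Armijo linesearch.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given a real function $f$ on $C\times C$ and a mapping $S:C\to C$, write

$$E(f)=\{x\in C \mid f(x,y)\ge 0 \text{ for all } y\in C\},\qquad \operatorname{Fix}(S)=\{x\in C\mid Sx=x\}.$$

The first set consists of the solutions of the equilibrium problem for $f$, a model that covers optimization problems, variational inequalities and Nash equilibria [2]. We are concerned with approximating a point of $\Omega=\operatorname{Fix}(S)\cap E(f)$.

For this task, Strodiot, Nguyen and Vuong [10] combined the linesearch extragradient method of Tran, Muu and Nguyen [12] with the shrinking projection method of Takahashi, Takeuchi and Kubota [11]. Their main result [10, Theorem 3.7] says that, under the conditions recalled in Section 3, the iterates converge strongly to the point of $\Omega$ nearest to the starting point. They obtain the same conclusion [10, Theorem 3.9] for a second algorithm, whose projection step is of Solodov–Svaiter type [9].

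The analysis in [10] relies on the following tools.

- An infinite-dimensional form of Rockafellar's theorem on the continuity of subdifferentials [8, Theorem 24.5] (see also [13, Proposition 4.3]). It is applied twice, to bound the proximal points and then the subgradients.
- The closedness and convexity of $E(f)$ and $\operatorname{Fix}(S)$, with a criterion for strong convergence in terms of weak cluster points.
- A case distinction on the behaviour of the stepsizes.
- An identity between projections, for the second algorithm.

The first three also appear in later analyses of related linesearch methods, such as those of Dinh and Kim [4, Lemmas 2–4 and Theorem 2] and Deng, Hu and Fang [3, Lemmas 3, 4, 7 and Theorem 1].

The proof below uses none of these tools. The main point is to show that $f(z_n,x_n)\to0$, where $x_n$ is the iterate and $z_n$ is the linesearch point. The usual route goes through a bound on the subgradients. We instead reflect an auxiliary projection $u_n$ of $x_n$ through $x_n$, and the subgradient inequality gives

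$$f(z_n,x_n)\le f(z_n,2x_n-u_n)-f(z_n,x_n).$$

Since $x_n-u_n\to0$, the weak continuity of $f$ suffices to conclude. The proximal points are also bounded by evaluating $f$ at a single test point. The two algorithms differ only in the choice of $u_n$, so they are treated together.

These are the contributions of this note, and the other ingredients are known. Proving first that shrinking projections converge strongly, and identifying the limit afterwards, is the approach of Kimura and Takahashi [6]. Its Cauchy sequence form appears, for example, in [7]. The one-iteration estimates and the use of the last rejected Armijo step follow [10, 12], and the fixed point residual is recovered as in [4]. Testing a subgradient at a displaced point is familiar from the textbook proof that subdifferentials are locally bounded. We prove everything we use, apart from the elementary facts listed in Section 2.

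Section 3 contains the algorithms and the proof. Section 4 treats variational inequalities, where the same argument requires less continuity than [10] assumes.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The facts in this section are standard; see [1].

The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ satisfies

$$\|x-P_Kx\|^2+\|P_Kx-z\|^2\le\|x-z\|^2\qquad(x\in H,\ z\in K).\tag{1}$$

For $x,y\in H$ and $s\in[0,1]$,

$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2.\tag{2}$$

If $\varphi:C\to\mathbb R$ is convex and continuous and $x\in H$, then $\varphi+\frac12\|\cdot-x\|^2$ has exactly one minimizer on $C$. Finally, every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

## 3. The shrinking projection method with linesearches

Let $\Delta\supset C$ be open and convex, let $f:\Delta\times\Delta\to\mathbb R$, and let $S:C\to C$. The hypotheses of [10] are that $\Omega\neq\emptyset$ and:

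- **(B1)** $f(x,x)=0$ for $x\in C$.
- **(B2)** $f(y,p)\le0$ for $y\in C$ and $p\in E(f)$.
- **(B3)** $f(a_n,b_n)\to f(a,b)$ whenever $a_n\rightharpoonup a$ and $b_n\rightharpoonup b$, with all these points in $\Delta$.
- **(B4)** $f(x,\cdot)$ is convex and subdifferentiable for $x\in C$.
- **(C1)** For some $\xi\in[0,1)$, we have $\|Sx-p\|^2\le\|x-p\|^2+\xi\|x-Sx\|^2$ for all $x\in C$ and $p\in\operatorname{Fix}(S)$.
- **(C2)** If $a_n\in C$, $a_n\rightharpoonup a$ and $Sa_n-a_n\to0$, then $Sa=a$.

As in [10], the subgradients are those of the function $f(z,\cdot)$ on $\Delta$. Thus $g\in\partial_2f(z,x)$ means that $\langle g,v-x\rangle\le f(z,v)-f(z,x)$ for all $v\in\Delta$.

The parameters satisfy

$$\alpha\in(0,2),\quad\gamma\in(0,1),\quad 0\le\alpha_n\le c<1,\quad \xi\le\beta_n\le b<1,\quad 0<\lambda\le\lambda_n\le1.\tag{3}$$

This includes the range allowed in [10], which also requires $\inf_n\beta_n>\xi$. All these conditions are in force throughout the section.

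**ALGORITHMS 1 AND 2** [10]

*Step 1.* Take $x_0\in H$, and put $C_1=C$, $x_1=P_Cx_0$ and $n=1$.

*Step 2.* Let $y_n$ minimize $\lambda_nf(x_n,\cdot)+\frac12\|\cdot-x_n\|^2$ over $C$. Write $d_n=\|x_n-y_n\|$.

*Step 3.* Let $\gamma_n$ be the largest $s\in\{1,\gamma,\gamma^2,\dots\}$ for which $z=x_n+s(y_n-x_n)$ passes the test

$$f(z,x_n)-f(z,y_n)\ge\frac{\alpha}{2\lambda_n}d_n^2,\tag{4}$$

and put $z_n=x_n+\gamma_n(y_n-x_n)$. (If $d_n=0$, this gives $\gamma_n=1$ and $z_n=x_n$.)

*Step 4.* Take any $g_n\in\partial_2f(z_n,x_n)$, and define $w_n$ as follows.

- Algorithm 1: $w_n=P_C(x_n-\sigma_ng_n)$, where $\sigma_n=f(z_n,x_n)/\|g_n\|^2$ if $d_n>0$, and $\sigma_n=0$ if $d_n=0$.
- Algorithm 2: $w_n=P_{C\cap H_n}x_n$, where $H_n=\{x\in H\mid\langle g_n,x_n-x\rangle\ge f(z_n,x_n)\}$.

*Step 5.* Put $t_n=\alpha_nx_n+(1-\alpha_n)[\beta_nw_n+(1-\beta_n)Sw_n]$.

*Step 6.* Put $C_{n+1}=\{z\in C_n\mid\|t_n-z\|\le\|x_n-z\|\}$ and $x_{n+1}=P_{C_{n+1}}x_0$. Increase $n$ by one and return to Step 2.

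The convergence theorems of [10] concern infinite runs, so we defer the stopping test to Remark 3.5. The next three statements describe one iteration from a point $x_n\in C$.

**Lemma 3.1.** *For all $y\in C$,*

$$\langle x_n-y_n,y-y_n\rangle\le\lambda_n[f(x_n,y)-f(x_n,y_n)].\tag{5}$$

*In particular,*

$$f(x_n,y_n)\le-d_n^2/\lambda_n\le-d_n^2.\tag{6}$$

*Proof.* Compare the objective of Step 2 at $y_n$ and at $y_n+s(y-y_n)$, where $0<s\le1$. By convexity,

$$0\le s\lambda_n[f(x_n,y)-f(x_n,y_n)]+s\langle y_n-x_n,y-y_n\rangle+\tfrac{s^2}{2}\|y-y_n\|^2.$$

Dividing by $s$ and letting $s\to0$ gives (5). The choice $y=x_n$ gives (6). ∎

**Proposition 3.2.** *Every $z\in C$ that fails the test (4) satisfies*

$$\left(1-\tfrac\alpha2\right)d_n^2<f(z,y_n)-f(x_n,y_n)-f(z,x_n).\tag{7}$$

*The linesearch terminates, and*

$$\tfrac\alpha2\gamma_nd_n^2\le f(z_n,x_n).\tag{8}$$

*Proof.* By (6) and the failure of (4), the right side of (7) exceeds $(1-\frac\alpha2)d_n^2/\lambda_n$. This proves (7). That right side tends to $0$ as $z\to x_n$, so the linesearch terminates when $d_n>0$. When $d_n=0$ it terminates at once.

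By convexity, $0=f(z_n,z_n)\le f(z_n,x_n)-\gamma_n[f(z_n,x_n)-f(z_n,y_n)]$. Together with (4) and $\lambda_n\le1$, this gives (8). ∎

**Proposition 3.3.** *In both algorithms $w_n$ is well defined, and there is $u_n\in H_n$ such that $w_n=P_Cu_n$ and*

$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-c)\|x_n-u_n\|^2\qquad(p\in\Omega).\tag{9}$$

*Proof.* Let $p\in\Omega$. By (B2), $\langle g_n,x_n-p\rangle\ge f(z_n,x_n)-f(z_n,p)\ge f(z_n,x_n)$, so $p\in C\cap H_n$. We may therefore set

$$u_n=P_{H_n}x_n\ \text{ for Algorithm 1},\qquad u_n=P_{C\cap H_n}x_n\ \text{ for Algorithm 2}.$$

If $d_n=0$, then $x_n\in H_n$. If $d_n>0$, then $\langle g_n,x_n-p\rangle\ge f(z_n,x_n)>0$ by (8), so $g_n\ne0$ and $H_n$ is a half-space not containing $x_n$. Either way, $P_{H_n}x_n=x_n-\sigma_ng_n$. Hence $w_n=P_Cu_n$ in both algorithms.

Put $v_n=\beta_nw_n+(1-\beta_n)Sw_n$. Apply (2) and (C1), and then (1) twice:

$$\begin{aligned}\|v_n-p\|^2&\le\|w_n-p\|^2-(1-\beta_n)(\beta_n-\xi)\|w_n-Sw_n\|^2\\&\le\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2.\end{aligned}$$

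Since $t_n=\alpha_nx_n+(1-\alpha_n)v_n$, the convexity of $\|\cdot\|^2$ gives (9). ∎

The following theorem contains Theorems 3.7 and 3.9 of [10].

**Theorem 3.4.** *Assume (B1)–(B4), (C1)–(C2), (3) and $\Omega\ne\emptyset$. Then Algorithms 1 and 2 are well defined, and for each of them $\{x_n\}$ converges strongly to $P_\Omega x_0$, the unique point of $\Omega$ nearest to $x_0$.*

*Proof.* **Step 1.** *The sequence $\{x_n\}$ is well defined and converges strongly to some $\bar x\in\bigcap_nC_n$.*

After squaring, the inequality defining $C_{n+1}$ is affine in $z$, and by (9) it holds on $\Omega$. By induction, each $C_n$ is closed, convex and contains $\Omega$, so each $x_n$ exists. By (1),

$$\|x_n-x_0\|^2+\|z-x_n\|^2\le\|z-x_0\|^2\qquad(z\in C_n).\tag{10}$$

Taking $z\in\Omega$ shows that $\|x_n-x_0\|$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. The limit $\bar x$ lies in each of the nested closed sets $C_n$.

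**Step 2.** *$u_n\to\bar x$ and $\bar x\in\operatorname{Fix}(S)$.*

Since $\bar x\in C_{n+1}$, we have $\|t_n-\bar x\|\le\|x_n-\bar x\|\to0$. Then (9) gives $u_n\to\bar x$, and so $w_n=P_Cu_n\to\bar x$. Consequently

$$(1-\alpha_n)(1-\beta_n)(Sw_n-w_n)=t_n-\alpha_nx_n-(1-\alpha_n)w_n\to0.$$

The scalar factor is at least $(1-c)(1-b)>0$, so (C2) gives $S\bar x=\bar x$.

**Step 3.** *The sequence $\{d_n\}$ is bounded.*

Suppose that $1\le d_n\to\infty$ along a subsequence. Along it, the points $q_n=x_n+d_n^{-2}(y_n-x_n)\in C$ tend to $\bar x$, so $f(x_n,q_n)\to f(\bar x,\bar x)=0$. But convexity and (6) give $f(x_n,q_n)\le d_n^{-2}f(x_n,y_n)\le-1$, a contradiction.

**Step 4.** *$d_n\to0$.*

Suppose that $d_n\ge\varepsilon>0$ along a subsequence. By Step 3 we can refine it so that $y_n\rightharpoonup\bar y\in C$ and $z_n\rightharpoonup\bar z\in C$. All limits in this step are taken along that subsequence.

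The reflected points $2x_n-u_n$ tend to $\bar x$, so they eventually lie in the open set $\Delta$. Use in turn (8), the inclusion $u_n\in H_n$ and the subgradient inequality:

$$\tfrac\alpha2\varepsilon^2\gamma_n\le f(z_n,x_n)\le\langle g_n,x_n-u_n\rangle\le f(z_n,2x_n-u_n)-f(z_n,x_n).$$

By (B3), both terms on the right tend to $f(\bar z,\bar x)$. Hence $\gamma_n\to0$.

For large $n$, therefore, the trial point $z_n'=x_n+(\gamma_n/\gamma)(y_n-x_n)$ was rejected, and $z_n'\to\bar x$ by Step 3. Now (7) and (B3) give

$$\left(1-\tfrac\alpha2\right)\varepsilon^2<f(z_n',y_n)-f(x_n,y_n)-f(z_n',x_n)\to f(\bar x,\bar y)-f(\bar x,\bar y)-f(\bar x,\bar x)=0,$$

which contradicts $\alpha<2$.

**Step 5.** *$\bar x=P_\Omega x_0$.*

By Step 4, $y_n\to\bar x$. Divide (5) by $\lambda_n\ge\lambda$ and let $n\to\infty$. This gives $f(\bar x,y)\ge0$ for all $y\in C$, so $\bar x\in\Omega$ by Step 2. Passing to the limit in (10), we get

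$$\|\bar x-x_0\|^2+\|p-\bar x\|^2\le\|p-x_0\|^2\qquad(p\in\Omega).$$

Thus $\bar x$ is the unique point of $\Omega$ nearest to $x_0$. ∎

**Remark 3.5.** In [10] the iteration stops if $y_n=t_n=x_n$. In that event (5) gives $x_n\in E(f)$. Also $w_n=x_n$, so the formula for $t_n$ gives $Sx_n=x_n$. By (10), the final iterate is then $P_\Omega x_0$.

## 4. The particular case of variational inequalities

Let $F:C\to H$ and $f(x,y)=\langle F(x),y-x\rangle$ for $x\in C$ and $y\in H$. Then $E(f)$ is the solution set $\operatorname{VI}(F,C)$ of the variational inequality for $F$, and the algorithms use

$$y_n=P_C(x_n-\lambda_nF(x_n)),\qquad g_n=F(z_n).$$

Theorem 4.1 of [10] assumes that $F$ maps weakly convergent sequences in $\Delta$ to strongly convergent ones. In infinite dimensions this excludes even the identity. The proof above needs only ordinary continuity. (For other projection extragradient algorithms, strong convergence without joint weak continuity is obtained in [5].)

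**Theorem 4.1.** *Let $F:C\to H$ be norm continuous, with $\langle F(y),p-y\rangle\le0$ for all $y\in C$ and $p\in\operatorname{VI}(F,C)$. Assume (C1)–(C2), (3) and $\Omega=\operatorname{Fix}(S)\cap\operatorname{VI}(F,C)\ne\emptyset$. Then, for both algorithms, $\{x_n\}$ converges strongly to $P_\Omega x_0$.*

*Proof.* In Section 3 the first argument of $f$ always lies in $C$. Here $f$ is norm continuous on $C\times H$ and satisfies (B1), (B2) and (B4), with $H$ in place of $\Delta$.

Condition (B3) was applied only to strongly convergent sequences, except for $\{y_n\}$ and $\{z_n\}$ in Step 4 of the proof of Theorem 3.4. In that step, refine the subsequence so that $\lambda_n$ and $\gamma_n$ converge. Since $x_n\to\bar x$, both $y_n=P_C(x_n-\lambda_nF(x_n))$ and $z_n=x_n+\gamma_n(y_n-x_n)$ then converge strongly. Norm continuity therefore suffices throughout. ∎

## 5. Conclusion

Both convergence theorems of [10] follow from one elementary argument. The nested sets make the iterates a Cauchy sequence. Evaluating $f$ at the two points $q_n$ and $2x_n-u_n$ then does the work previously done by the continuity theorem for subdifferentials. For pseudomonotone variational inequalities, the same argument covers every norm continuous operator.
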